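\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{algorithm,algpseudocode,float,enumitem,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ux}{\underline{x}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\journal{ }

\begin{document}
\begin{frontmatter}
\title{The Constants at the Saddle Point Suffice: A Primal-Dual Algorithm with Multiscale Convex Combinations for Nonlinearly Constrained Convex Optimization}
\author{Claude}
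\date{Autonomous unpublished manuscript}

\begin{abstract}
Complexity bounds for matrix-free primal-dual methods with a nonlinear coupling term $\langle g(x),y\rangle$ involve the largest norm of the Jacobian of $g$ over a region containing the iterates. For quadratic constraints, this norm is at least their curvature times the radius of the region, so the curvature is not accelerated even in accelerated bounds. We show that, for convex programs, the Jacobian matters only at the solution. Let $(x^*,y^*)$ be a saddle point with $x^*$ within distance $R$ of the starting point. Let $L$ be the smoothness constant of the Lagrangian at the single multiplier $y^*$, and let $\Gamma=\max_{\|u\|\le1}\sum_jy_j^*|\langle\nabla g_j(x^*),u\rangle|$. We give a randomized algorithm that makes the objective error and the $y^*$-weighted constraint violation at most $\varepsilon$ with $\tO(\sqrt{LR^2/\varepsilon})$ linearizations and $\tO(\sqrt{LR^2/\varepsilon}+\Gamma R/\varepsilon)$ Jacobian-vector products. Constraints with zero multiplier may be arbitrary convex functions, and they affect these bounds only logarithmically, through their number. A prescribed tolerance on any smooth constraint can be met at a cost of the same form, again with its gradient taken only at $x^*$. If the Lagrangian at $y^*$ is $\mu$-strongly convex, then $\tO(\sqrt{L/\mu}\log(R/\varepsilon)+\Gamma/(\mu\varepsilon))$ products give a point within distance $\varepsilon$ of $x^*$. The dependence on $L$ and $\Gamma$ is optimal up to logarithmic factors. The main tool is an acceleration scheme that takes convex combinations at all dyadic time scales and thereby controls the Haar coefficients of the sequence of Jacobians.
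\end{abstract}
\end{frontmatter}
\noindent\textbf{MSC Code}: 49M29, 65K05, 68Q25, 90C25

\section{Introduction}\label{sec1}
The subject of this paper is the saddle point problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m_+}\ \mathcal L(x,y):=f(x)+h(x)+\langle g(x),y\rangle ,
\end{equation}
where $f$, $h$ and the components $g_1,\dots,g_m$ of $g$ are convex. It is the Lagrangian form of minimizing $F:=f+h$ subject to $g(x)\le0$. It is also the case of the model of Li, Liu and Chang \cite{LLC} that contains their main application, convex quadratically constrained quadratic programming (QCQP). We consider matrix-free methods, which use the Jacobian $J(x)$ of $g$ only through products with vectors.

The stepsize conditions in \cite{LLC} involve suprema of derivatives over a primal region and a dual region. When the authors evaluate these conditions on a QCQP, they substitute the norm of the Jacobian at $x^*$ and the curvature of the coupling term at $y^*$, and they point out that their analysis does not justify the substitution \cite[Section 5.1]{LLC}. This raises a question about the problem class itself. \emph{Is the global complexity of \eqref{prob} governed by these constants at the saddle point?} We prove that it is, up to logarithmic factors.

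\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Open and closed balls are written $B(x,R)$ and $\overline B(x,R)$. Positive parts, maxima and inequalities of vectors are understood componentwise, and $\avg$ is the arithmetic mean. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The Bregman distance of a convex function $\psi$ is
\[
D_\psi(x,x'):=\psi(x)-\psi(x')-\langle\nabla\psi(x'),x-x'\rangle .
\]
For $y\in\R^m_+$ we define a seminorm on $\R^{m\times n}$ by
\[
[A]_y:=\max_{\|u\|\le1}\sum_{j=1}^my_j|(Au)_j| .
\]
It satisfies $[A]_y\le\|A\|\|y\|$, and for the $j$-th unit vector $e_j$, the number $[A]_{e_j}$ is the norm of the $j$-th row. The letter $C$ denotes absolute constants that may change from line to line. The symbol $\tO(\cdot)$ hides powers of the logarithms of $m$, $n$, the inverse failure probability and its own argument.

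\subsection{Related algorithms}
Hamedani and Aybat \cite{HA} extended the method of Chambolle and Pock \cite{CP} to nonlinear coupling terms. Another line of work replaces extrapolation by a convex combination of past iterates \cite{Mal,CY}. The method PDAce of \cite{LLC} uses both devices. For \eqref{prob} it reads
\[
\left\{\begin{aligned}
x^{k+1}&=\operatorname{Prox}_{\tau f}\big(\bar x^k-\tau(\nabla h(x^k)+J(\bar x^k)^\top y^k)\big),\\
\bar x^{k+1}&=\alpha\bar x^k+(1-\alpha)x^{k+1},\\
y^{k+1}&=\big(y^k+\sigma\big(g(\bar x^{k+1})-\alpha g(\bar x^k)+\alpha g(x^{k+1})\big)\big)_+ .
\end{aligned}\right.
\]
Its ergodic rate is $\mathcal O(1/N)$. The constant depends on a bound $M$ for $\|J\|$ over a primal region, on the Lipschitz constant $\ell$ of $J$ there, and on the radius of a dual region.

The closest work on complexity is that of Zhang and Lan \cite{ZL}. Their sliding method ACGD-S uses
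\begin{equation}\label{old}
\mathcal O\Big(\sqrt{L'R^2/\varepsilon}\Big)\ \text{linearizations}
\quad\text{and}\quad
\mathcal O\Big(\sqrt{L'R^2/\varepsilon}+(1+\|y^*\|)MR/\varepsilon\Big)\ \text{products}.
\end{equation}
Here $L'$ is the smoothness constant of the Lagrangian for multipliers near $y^*$, and $M$ is again a uniform bound for $\|J\|$. Zoll and Grimmer \cite{ZG} extended this approach to heterogeneous compositions. The idea of measuring curvature near the optimal multiplier is thus due to these works. The bound on the Jacobian, however, remains uniform in $x$ and involves all constraints.

The second term in \eqref{old} cannot be improved for affine constraints \cite{OX}, but these do not distinguish $M$ from $\|J(x^*)\|$. The optimal bounds for general smooth couplings in \cite{Pod} are also stated with uniform constants. Rates determined by the active constraints are known to hold after an identification phase \cite{Diaz}. For linear systems, Jambulapati et al.\ \cite{JLMSST} remove the effect of redundant or badly scaled rows by computing a diagonal preconditioner for one fixed matrix.

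\subsection{Motivations and Contributions}
Three difficulties separate \eqref{old} from a bound in terms of the saddle point.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is quadratic, then $\sup\|J\|\ge\ell R$ on every ball of radius $R$. The second term in \eqref{old} is then at least $\ell R^2/\varepsilon$, however small $J(x^*)$ is.
\item A constraint with zero multiplier can make $M$ arbitrarily large. An algorithm does not know which constraints these are.
\item One may respond by giving each constraint its own dual stepsize. But the Jacobian changes at every linearization, and the stepsizes must suit all these matrices at once. Estimating $K$ linearizations separately loses a factor $\sqrt K$.
\end{enumerate}
We propose a primal-dual algorithm with multiscale convex combinations (PDAmc). Let $L$ be the smoothness constant of $h+\langle g,y^*\rangle$, and put
\begin{equation}\label{Gamma}
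\Gamma:=[J(x^*)]_{y^*}\le\|J(x^*)\|\,\|y^*\| .
\end{equation}
Both numbers ignore constraints with zero multiplier, and both are unchanged when the constraints are rescaled. Our results are as follows.
\begin{enumerate}[label=(\roman*)]
\item PDAmc makes the objective error and the $y^*$-weighted violation at most $\varepsilon$ with $\tO(1+\sqrt{LR^2/\varepsilon}+\Gamma R/\varepsilon)$ products. It can also enforce prescribed tolerances on individual constraints, at a cost that involves their gradients only at $x^*$ (Theorem \ref{thm1}).
\item If $\mathcal L(\cdot,y^*)$ grows quadratically, we obtain a bound on the distance to $x^*$ in which no smoothness or Lipschitz constant other than $L$ and $\Gamma$ appears (Theorem \ref{thm2}). For QCQP, the global complexity is therefore bounded in terms of the Hessian of the Lagrangian and the weighted active gradients at the solution (Corollary \ref{cor1}).
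\item The dependence on $L$ and $\Gamma$ is optimal up to logarithmic factors, also among randomized methods. This follows from known lower bounds (Section \ref{sec42}).
\end{enumerate}

The main new ingredient is the averaging scheme of Lemmas \ref{lem:avg} and \ref{lem:haar}, which overcomes difficulty (iii). Several other ingredients are adapted from earlier work.
The two-loop structure follows gradient sliding \cite{Lan,ZL}.
The dual update is an exponential multiplier rule \cite{TB} applied to virtual queues \cite{YN}, and its analysis uses ideas from optimistic and comparator-adaptive online learning \cite{RS,MK}.
The backtracking step is modelled on spectral filters and Schatten-norm potentials from robust statistics \cite{DHL,JLT}.
Lemma \ref{lem:gauss} is the usual Gaussian proof of the little Grothendieck inequality \cite{Pis}.
The dyadic decomposition is that of the Rademacher--Menshov inequality, and convexity inequalities at many time lags also underlie Zames--Falb multipliers \cite{LRP}.

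\subsection{Organization}
Section \ref{sec2} contains the assumptions and two auxiliary lemmas. Section \ref{sec3} presents PDAmc and proves the main theorem. Section \ref{sec4} treats quadratic growth and lower bounds, Section \ref{sec5} specializes the results to QCQP, and Section \ref{sec6} discusses their limits. The proof of one probabilistic lemma is given in the appendix.

\section{Preliminaries}\label{sec2}
\subsection{Fundamental assumptions}
\begin{assumption}\label{ass1}
The function $f$ is proper, closed and convex, and $h,g_1,\dots,g_m:\R^n\to\R$ are convex. Problem \eqref{prob} has a saddle point $(x^*,y^*)$. We are given $x_c\in\dom f$ and $R>0$ with $\|x_c-x^*\|\le R$.
\end{assumption}
Besides an accuracy $\varepsilon>0$, the user may prescribe tolerances $\varepsilon_j\in(0,+\infty]$ for the individual constraints. Let $\mathcal I:=\{j:\varepsilon_j<+\infty\}$. This set may be empty.
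\begin{assumption}\label{ass2}
\textup{(a)} The function $\phi:=h+\langle g,y^*\rangle$ is $L$-smooth on $B(x_c,3R)$.
\textup{(b)} For $j\in\mathcal I$, the function $g_j$ is $\ell_j$-smooth on $B(x_c,3R)$.
\end{assumption}
By the sum rule for subdifferentials, (a) implies that $h$ and all $g_j$ with $y_j^*>0$ are differentiable on this ball. Constraints with $y_j^*=0$ and $j\notin\mathcal I$ need not be differentiable. Accordingly, $J(x)$ denotes a matrix whose $j$-th row is a subgradient of $g_j$ at $x$. We put $\X:=\dom f\cap\overline B(x_c,R)$, a convex set of diameter at most $2R$ that contains $x^*$.
\begin{assumption}\label{ass3}
A \emph{linearization} at $x\in\X$ returns $g(x)$ and $\nabla h(x)$ and fixes $J(x)$. A \emph{product} returns $J(x)u$ or $J(x)^\top y$ for a given vector. The proximal mapping of the restriction of $f$ to $\X$ is available.
\end{assumption}

\subsection{Some fundamental lemmas}
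We call the triples $(y,\psi,\ell)=(y^*,\phi,L)$ and $(y,\psi,\ell)=(e_j,g_j,\ell_j)$, $j\in\mathcal I$, \emph{admissible}. In each case $\psi-\langle g,y\rangle$ is convex and $\psi$ is $\ell$-smooth on $B(x_c,3R)$.

\begin{lemma}\label{lem:jac}
If $(y,\psi,\ell)$ is admissible and $x,x'\in\X$, then $[J(x)-J(x')]_y^2\le4\ell D_\psi(x,x')$.
\end{lemma}
\begin{proof}
Let $\|u\|=s\in(0,2R)$ and $y_j>0$. For either sign,
\[
0\le D_{g_j}(x\pm u,x')=D_{g_j}(x,x')\pm\langle\nabla g_j(x)-\nabla g_j(x'),u\rangle+D_{g_j}(x\pm u,x).
\]
Hence the absolute value of the inner product is at most $D_{g_j}(x,x')+D_{g_j}(x+u,x)+D_{g_j}(x-u,x)$. Multiply by $y_j$, sum over $j$, and use $\sum_jy_jD_{g_j}\le D_\psi$. This gives
\[
s\,[J(x)-J(x')]_y\le D_\psi(x,x')+\ell s^2 .
\]
If $D_\psi(x,x')=0$, let $s\to0$. Otherwise take $s=\sqrt{D_\psi(x,x')/\ell}\le\sqrt2R$.
\end{proof}

\begin{lemma}\label{lem:gauss}
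For $A\in\R^{m\times n}$, $y\in\R^m_+$ and finitely many vectors $u_i\in\R^n$,
\[
\sum_jy_j\Big(\sum_i(Au_i)_j^2\Big)^{1/2}\le2[A]_y\Big(\sum_i\|u_i\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $u=\sum_i\zeta_iu_i$ with independent standard normal $\zeta_i$. The left side equals $\sqrt{\pi/2}\,\mathbb E\sum_jy_j|(Au)_j|$, which is at most $2[A]_y(\mathbb E\|u\|^2)^{1/2}$.
\end{proof}

\subsection{First-order optimality conditions and the merit function}
Let $F^*:=F(x^*)$. The saddle point satisfies $-\nabla\phi(x^*)\in\partial f(x^*)$, $g(x^*)\le0$ and $y_j^*g_j(x^*)=0$ for all $j$. Define
\[
G(x):=\mathcal L(x,y^*)-F^*,\qquad
\Err(x):=\max\big\{F(x)-F^*,\ \langle g(x)_+,y^*\rangle\big\}.
\]
For $x\in\X$ the optimality conditions give
\begin{equation}\label{merit}
0\le D_\phi(x,x^*)\le G(x)\le2\Err(x),\qquad|F(x)-F^*|\le\Err(x).
\end{equation}
Moreover $-J(x^*)^\top y^*\in\partial F(x^*)$, and $g_j(x)=\langle\nabla g_j(x^*),x-x^*\rangle+D_{g_j}(x,x^*)$ whenever $y_j^*>0$. Therefore
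\begin{equation}\label{crude}
F(x)\ge F^*-2\Gamma R,\qquad\langle g(x)_+,y^*\rangle\le2\Gamma R+2LR^2\qquad(x\in\X).
\end{equation}

\section{The proposed algorithm and convergence analysis}\label{sec3}
\subsection{Algorithm framework}
The method runs in epochs. An epoch has $K=2^r$ outer steps, where $r\ge0$ is an integer, and each outer step has $T$ inner steps. Let $N:=KT$, let $\delta\in(0,1)$ be the allowed failure probability, and let $p$ be the smallest odd integer with $p\ge\max\{3,\log n\}$. Put
\begin{equation}\label{par}
\Lambda:=\big\lceil\log(10^6pmN^3/\delta)\big\rceil,\qquad
\rho:=\frac{R}{\sqrt{pN}},\qquad
\beta:=\frac{C_1\Lambda^{3/2}R}{N}.
\end{equation}
The absolute constant $C_1$ is fixed in the proof of Lemma \ref{lem:epoch}. Note that $\Lambda\ge\max\{14,r+1\}$.

For each level $l=0,\dots,r$, split $\{1,\dots,K\}$ into consecutive \emph{blocks} of length $2^l$, and let $I_l(k)$ be the block containing $k$. For a block $I$, let $I^-:=\{i-|I|:i\in I\}$ be the preceding interval of the same length. It may consist of nonpositive indices. The weights of the convex combinations are
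\[
W:=\frac K{3(r+1)},\qquad\lambda_l:=2^{-l}W,\qquad\lambda:=\sum_{l=0}^r\lambda_l,\qquad
\omega_k:=1+\sum_{l:\,k>K-2^l}\lambda_l .
\]
They satisfy $\lambda\ge W$ and $\sum_{k=1}^K\omega_k=K+(r+1)W=4K/3$.

Each constraint has a queue $Q_j\ge0$ and a scale $b_j\ge0$. Their current values determine
\begin{equation}\label{state}
w_j:=e^{Q_j/b_j},\qquad\sigma_j:=\frac{\eta w_j}{b_j^2},\qquad
\Psi:=\eta\sum_{j=1}^mw_j,\qquad S:=6\tau J_k^\top\operatorname{diag}(\sigma)J_k ,
\end{equation}
where $\eta$, $\tau$ and the current Jacobian $J_k$ are specified in Algorithm \ref{alg}. The number $\sigma_j$ plays the role of the dual stepsize of constraint $j$. All vectors $\zeta,\zeta_i$ below are fresh standard Gaussian vectors in $\R^n$.

\begin{algorithm}[H]
\caption{One epoch of PDAmc: $x^+=\textsc{Epoch}(x^0,\gamma)$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $\tau=32R^2/(N\gamma)$, $\eta=10^{-6}\gamma/(pm)$, $Q=b=0$, $z^0=x^0$, and $\bar x^i=x^0$ for $i\le0$.
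\For{$k=1,\dots,K$}
\State Step 1. Compute
\[
c^k=\sum_{l=0}^r\lambda_l\avg_{i\in I_l(k)^-}\bar x^i,\qquad
\ux^k=\frac{z^{k-1}+c^k}{1+\lambda},\qquad J_k=J(\ux^k).
\]
\State Step 2. Estimate the row norms by $\nu_j^k=\big(\frac1T\sum_{i=1}^T(J_k\zeta_i)_j^2\big)^{1/2}$ and define
\[
\hat g^k(x)=g(\ux^k)+J_k(x-\ux^k)+s^k,\qquad s_j^k=(\beta\nu_j^k-\varepsilon_j/2)_+ .
\]
\State \phantom{Step 2.} Set $b\gets\max\{b,\ \hat g^k(x^{(k-1)T}),\ R\nu^k/\sqrt{mK}\}$.
\For{$t=(k-1)T+1,\dots,kT$}
\State Step 3. Compute $y_j^t=(\eta w_j/b_j)\exp\big(\hat g_j^k(x^{t-1})/b_j\big)$ for all $j$, and
\[
x^t=\argmin_{x\in\X}\Big\{f(x)+\langle\nabla h(\ux^k)+J_k^\top y^t,x\rangle
+\frac{\|x-x^{t-1}\|^2}{2\tau}+\frac{\|x-z^{k-1}\|^2}{2\tau T}\Big\}.
\]
\State Step 4. If $\langle S(x^t-x^{t-1}),x^t-x^{t-1}\rangle>\|x^t-x^{t-1}\|^2$, make a \emph{probe}
\[
\hat u=S^{(p-1)/2}\zeta,\qquad u=\rho\,\hat u/\|\hat u\|,\qquad
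b_j\gets\big(b_j^2+(J_ku)_j^2\big)^{1/2}\ \text{for all }j,
\]
\State \phantom{Step 4.} and return to Step 3.
\State Step 5. Accept $x^t$. Set $v^t=\hat g^k(x^t)$, $Q\gets(Q+v^t)_+$ and $b\gets\max\{b,v^t\}$.
\EndFor
\State Step 6. Set $z^k=\frac1T\sum_{t=(k-1)T+1}^{kT}x^t$ and $\bar x^k=(z^k+c^k)/(1+\lambda)$.
\EndFor
\State \textbf{Output:} $x^+=\frac3{4K}\sum_{k=1}^K\omega_k\bar x^k$.
\end{algorithmic}
\end{algorithm}

When $b_j=0$ we set $w_j=1$ and $y_j^t=\sigma_j=0$. If this occurs after Step 2, then almost surely the $j$-th row of $J_k$ vanishes, $\hat g_j^k$ is a nonpositive constant and $Q_j=0$. Such an index plays no role during that outer step.

The complete method PDAmc starts from
\begin{equation}\label{start}
x_{\rm in}=\argmin_{x\in\X}\Big\{f(x)+\langle\nabla h(x_c),x\rangle+\frac{\varepsilon}{2R^2}\|x-x_c\|^2\Big\},
\end{equation}
applies $x\gets\textsc{Epoch}(x,2^i\varepsilon)$ for $i=\lceil2\log_2N\rceil,\dots,2,1$, and returns the final point $\hat x$. All primal points it generates lie in $\X$.

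The problem constants enter only through lower bounds on the budgets. Let
\[
\mathcal A:=R^2\max\Big\{\frac L\varepsilon,\ \max_{j\in\mathcal I}\frac{\ell_j}{\varepsilon_j}\Big\},\qquad
\mathcal B:=R\max\Big\{\frac\Gamma\varepsilon,\ \max_{j\in\mathcal I}\frac{\|\nabla g_j(x^*)\|}{\varepsilon_j}\Big\}.
\]
For a sufficiently large absolute constant $C_0$, we require
\begin{equation}\label{budget}
T\ge\Lambda^2,\qquad K^2\ge C_0\Lambda\mathcal A,\qquad N\ge C_0\Lambda^{3/2}(1+\mathcal B).
\end{equation}
The constant $C_0$ is chosen after $C_1$. The generic constants $C$ depend on neither.

\begin{remark}
As in PDAce, the coupling term is linearized at a convex combination point. Here $h$ is linearized there too, as suggested in \cite[Section 6]{LLC}. Keeping only the level $l=0$ in Step 1 would give a Nesterov-type scheme with constant weights. The other levels require $\mathcal O(\log K)$ stored vectors.
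\end{remark}
\begin{remark}
Replacing each pair $(g_j,\varepsilon_j)$ by a positive multiple does not change the primal iterates. The shifts $s_j^k$ vanish for $j\notin\mathcal I$. Their only purpose is to enforce the prescribed tolerances.
\end{remark}

\subsection{Basic properties and related lemmas of PDAmc}
Throughout this subsection Assumptions \ref{ass1}--\ref{ass3} and \eqref{budget} hold, and we fix one epoch with $x^0\in\X$ and $\gamma\ge\varepsilon$. Let $k(t)$ be the outer step containing the inner step $t$, and let $a_j^k$ be the $j$-th row of $J_k$. For a differentiable $\psi$, let $\psi^k$ be its linearization at $\ux^k$. Put
\[
U:=\sum_t\|x^t-x^{t-1}\|^2,\qquad Z:=\sum_k\|z^k-z^{k-1}\|^2,\qquad
\Xi:=\sum_t\big(f(x^t)+h^{k(t)}(x^t)-F^*\big),
\]
where the sums run over the accepted inner steps and completed outer steps so far. For a completed epoch, define
\[
\Sigma_\psi:=\sum_I\ \avg_{i\in I^-,\,k\in I}D_\psi(\bar x^i,\ux^k)+2\sum_{k=1}^KD_\psi(\bar x^k,\ux^k),
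\]
where $I$ runs over the blocks of all levels. The first lemma is an estimate of accelerated type that retains $\Sigma_\psi$ on its left side.

\begin{lemma}\label{lem:avg}
Let $\psi$ be convex and differentiable on $B(x_c,3R)$, with $D_\psi(x,x')\le\frac\ell2\|x-x'\|^2$ on $\X$. For a completed epoch,
\begin{equation}\label{avg}
\frac43\psi(x^+)+\frac{\Sigma_\psi}{3\Lambda}\le\frac13\psi(x^0)+\frac1N\sum_{t=1}^N\psi^{k(t)}(x^t)+\frac{5\Lambda\ell}{K^2}Z .
\end{equation}
Moreover, $\frac43f(x^+)\le\frac13f(x^0)+\frac1N\sum_{t=1}^Nf(x^t)$.
\end{lemma}
\begin{proof}
The function $\psi^k=\psi-D_\psi(\cdot,\ux^k)$ is affine. Applying it to the convex combination defining $\bar x^k$ gives
\[
(1+\lambda)\psi(\bar x^k)=\psi^k(z^k)
+\sum_{l=0}^r\lambda_l\avg_{i\in I_l(k)^-}\big(\psi(\bar x^i)-D_\psi(\bar x^i,\ux^k)\big)
+(1+\lambda)D_\psi(\bar x^k,\ux^k).
\]
We sum over $k$. For each level $l$,
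\[
\lambda_l\sum_{k=1}^K\avg_{i\in I_l(k)^-}\psi(\bar x^i)=W\psi(x^0)+\lambda_l\sum_{k=1}^{K-2^l}\psi(\bar x^k).
\]
Each block of level $l$ contributes its average in $\Sigma_\psi$ with weight $2^l\lambda_l=W$. Thus
\[
\sum_k\omega_k\psi(\bar x^k)+W\Sigma_\psi=\frac K3\psi(x^0)+\sum_k\psi^k(z^k)+(1+\lambda+2W)\sum_kD_\psi(\bar x^k,\ux^k).
\]
Since $\bar x^k-\ux^k=(z^k-z^{k-1})/(1+\lambda)$ and $1+\lambda\ge W$, the last term is at most $3\ell Z/(2W)$. Divide by $K$, and use Jensen's inequality and $r+1\le\Lambda$ to obtain \eqref{avg}. For $f$, the first identity is replaced by the convexity inequality
$(1+\lambda)f(\bar x^k)\le f(z^k)+\sum_l\lambda_l\avg_{i\in I_l(k)^-}f(\bar x^i)$, and the same summation applies.
\end{proof}

The next lemma shows that, once $\Sigma_\psi$ is small, the $K$ Jacobians satisfy Lemma \ref{lem:gauss} almost as if they were one matrix. Let $\U$ be a finite family of vectors $u$, each assigned to an outer step $k(u)$. Write
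\[
\|\U\|^2:=\sum_{u\in\U}\|u\|^2,\qquad V_j:=\sum_{u\in\U}(J_{k(u)}u)_j^2,\qquad\bar J:=\avg_{1\le k\le K}J_k .
\]

\begin{lemma}\label{lem:haar}
For a completed epoch and every admissible $(y,\psi,\ell)$,
\[
\sum_jy_j\sqrt{V_j}\le2\|\U\|\Big([\bar J]_y+\sqrt{2\Lambda\ell\,\Sigma_\psi}\Big).
\]
Furthermore, $[\bar J]_{y^*}\le\Gamma+2\sqrt{LG(x^0)}+2\sqrt{L\Sigma_\phi}$.
\end{lemma}
\begin{proof}
A block $I$ with $|I|\ge2$ has a left half $I'$ and a right half $I''$, and $(I'')^-=I'$. Its Haar coefficient is $E_I:=\frac12(\avg_{i\in I'}J_i-\avg_{k\in I''}J_k)$. For $i\in I'$ and $k\in I''$, Lemma \ref{lem:jac} with the intermediate point $\bar x^i$ gives
\[
[J_i-J_k]_y^2\le8\ell\big(D_\psi(\bar x^i,\ux^i)+D_\psi(\bar x^i,\ux^k)\big).
\]
By convexity of $[\cdot]_y^2$,
\[
[E_I]_y^2\le2\ell\Big(\avg_{i\in I'}D_\psi(\bar x^i,\ux^i)+\avg_{i\in I',\,k\in I''}D_\psi(\bar x^i,\ux^k)\Big).
\]
When we sum over $I$, each $D_\psi(\bar x^i,\ux^i)$ receives total weight at most $\sum_{l\ge0}2^{-l}=2$ inside the parentheses. Hence $\sum_I[E_I]_y^2\le2\ell\Sigma_\psi$.

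For every $k$ we have $J_k=\bar J+\sum_{I\ni k,\,|I|\ge2}\pm E_I$. Let $\U_I$ be the subfamily with $k(u)\in I$. Minkowski's inequality for each $j$, followed by Lemma \ref{lem:gauss}, yields
\[
\sum_jy_j\sqrt{V_j}\le2[\bar J]_y\|\U\|+2\sum_{|I|\ge2}[E_I]_y\|\U_I\| .
\]
Since $\sum_{|I|\ge2}\|\U_I\|^2=r\|\U\|^2$, the Cauchy--Schwarz inequality proves the first claim.

The block of level $r$ shows that $\avg_kD_\phi(x^0,\ux^k)\le\Sigma_\phi$. By Lemma \ref{lem:jac} and \eqref{merit}, we get $[\bar J-J(x^0)]_{y^*}\le2\sqrt{L\Sigma_\phi}$ and $[J(x^0)-J(x^*)]_{y^*}\le2\sqrt{LG(x^0)}$. This proves the second claim.
\end{proof}

We turn to the dual variables. Since $Q\ge0$, increasing $b$ cannot increase any $w_j$ or $\sigma_j$. So $\Psi$ can increase only in Step 5.

\begin{lemma}\label{lem:dual}
Step 5 multiplies each $\sigma_j$ by at most $e$, and it increases $\Psi$ by at most
\[
\langle y^t,v^t\rangle+\frac1{4\tau}\|x^t-x^{t-1}\|^2+m\eta .
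\]
\end{lemma}
\begin{proof}
Fix $j$ with $b_j>0$. Let $Q_j,b_j,w_j,\sigma_j$ be the values just before Step 5, and let $w_j'$ be the value of $w_j$ after it. Put $\alpha=\hat g_j^k(x^{t-1})/b_j$ and $\alpha'=v_j^t/b_j$. Steps 2 and 5 ensure that $\alpha\le1$. If $\alpha'\le1$, the scale does not change. If $\alpha'>1$, the new exponent is $(Q_j+v_j^t)/v_j^t\le Q_j/b_j+1$. In both cases
\[
w_j'\le\max\{1,\ w_je^{\min\{\alpha',1\}}\}\le ew_j,
\]
which proves the first claim. Next,
\[
e^{\min\{\alpha',1\}}\le e^\alpha(1+\alpha'-\alpha)+\frac e2(\alpha'-\alpha)^2\le1+e^\alpha\alpha'+\frac e2(\alpha'-\alpha)^2 .
\]
For $\alpha'\le1$ the first inequality is Taylor's formula. It extends to $\alpha'>1$ because the middle expression increases in $\alpha'\ge\alpha$. The second inequality is $e^\alpha(1-\alpha)\le1$. Therefore
\[
\eta w_j'\le\eta+\eta w_j+y_j^tv_j^t+\frac e2\sigma_j\big(J_k(x^t-x^{t-1})\big)_j^2 .
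\]
Sum over $j$, and use the test in Step 4 and $e/12\le1/4$.
\end{proof}

Call a probe \emph{successful} if it decreases $\Psi$ by at least $m\eta$, or if it multiplies $\tr S^p$ by at most $1-1/4608$.

\begin{lemma}\label{lem:probe}
Conditionally on the past, each probe is successful with probability at least $1/24$.
\end{lemma}
The proof is given in \ref{app}. Call the epoch \emph{regular} if the following two statements hold:
\begin{enumerate}[label=(R\arabic*)]
\item $\frac12\|a_j^k\|\le\nu_j^k\le2\|a_j^k\|$ for all $j$ and all outer steps $k$ that are reached;
\item whenever $P$ probes have been made, at least $P/48-\Lambda$ of them were successful.
\end{enumerate}
Conditionally on the past, $T(\nu_j^k)^2/\|a_j^k\|^2$ has the $\chi^2_T$ distribution if $a_j^k\ne0$. By the Chernoff bound, (R1) fails with probability at most $2mKe^{-0.3T}\le e^{-\Lambda}$. Since $1-(1-e^{-1})/24\le e^{-1/48}$, Lemma \ref{lem:probe} shows that $\exp(P/48-\#\text{successes})$ is a supermartingale. By Ville's maximal inequality, (R2) fails with probability at most $e^{-\Lambda}$. Consequently,
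\begin{equation}\label{regular}
\mathbb P(\text{the epoch is regular})\ge1-2e^{-\Lambda}\ge1-\delta/N .
\end{equation}
Let $P$ be the number of probes so far, and let $\Delta$ be the total decrease of $\Psi$ that they caused.

\begin{lemma}\label{lem:energy}
A regular epoch terminates, and after each of its steps
\begin{gather}
\Psi+\Delta+\Xi+\frac{N\gamma}{128R^2}(U+2Z)\le\frac{N\gamma}4,\label{energy}\\
Q\le\Lambda b,\qquad P\le CpN\Big(1+\frac\Delta{N\gamma}\Big).\label{QP}
\end{gather}
\end{lemma}
\begin{proof}
We first show that $\hat g^k(x^*)\le0$. If $s_j^k=0$, the $j$-th inequality follows from convexity. Otherwise $j\in\mathcal I$. By \eqref{par} and \eqref{budget}, we have $\beta<R$, and on $\overline B(x^*,2\beta)$,
\[
g_j\le2\beta\|\nabla g_j(x^*)\|+2\ell_j\beta^2\le2(C_1+C_1^2)\varepsilon_j/C_0\le\varepsilon_j/2 .
\]
The linearization $g_j^k\le g_j$ obeys the same bound on this ball, so $g_j^k(x^*)+2\beta\|a_j^k\|\le\varepsilon_j/2$. By (R1), $\hat g_j^k(x^*)\le0$.

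Since also $y^t\ge0$ and $h^k(x^*)\le h(x^*)$, strong convexity of the subproblem in Step 3 gives
\begin{align*}
f(x^t)+h^k(x^t)-F^*+\langle y^t,v^t\rangle
&\le\frac{\|x^{t-1}-x^*\|^2-\|x^t-x^*\|^2-\|x^t-x^{t-1}\|^2}{2\tau}\\
&\quad+\frac{\|z^{k-1}-x^*\|^2-\|x^t-x^*\|^2-\|x^t-z^{k-1}\|^2}{2\tau T}.
\end{align*}
By Jensen's inequality, the last fraction sums over a completed outer step to at most
\[
\frac1{2\tau}\big(\|z^{k-1}-x^*\|^2-\|z^k-x^*\|^2-\|z^k-z^{k-1}\|^2\big).
\]
Over an incomplete outer step it sums to at most $\|z^{k-1}-x^*\|^2/(2\tau)$. Adding Lemma \ref{lem:dual} and telescoping, we obtain
\[
\Psi+\Delta+\Xi+\frac U{4\tau}+\frac Z{2\tau}\le\frac{4R^2}\tau+(N+1)m\eta\le\frac{N\gamma}4 ,
\]
which is \eqref{energy}.

On $\X$ we have $h^k\ge h-2LR^2$. Hence \eqref{crude} and \eqref{budget} give $-\Xi\le N(2\Gamma R+2LR^2)\le N^3\gamma/2$, and so
\begin{equation}\label{poly}
\Psi+\Delta\le N^3\gamma .
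\end{equation}
It follows that $w_j\le10^6pmN^3\le e^\Lambda$, that is, $Q\le\Lambda b$.

It remains to count the probes. At most $\Delta/(m\eta)=10^6p\Delta/\gamma$ of them decrease $\Psi$ by $m\eta$ or more. For the other successful probes, consider $\Pi:=(1+\log\tr S^p)_+$. After Step 2, (R1) and \eqref{poly} give
\[
\tr S=6\tau\sum_j\frac{\eta w_j\|a_j^k\|^2}{b_j^2}\le\frac{24\tau mK}{R^2}\Psi\le768mKN^2\le e^\Lambda ,
\]
so $\Pi\le1+p\Lambda$. By Lemma \ref{lem:dual}, Step 5 raises $\Pi$ by at most $p$. A probe never raises $\Pi$. It is made only when $\|S\|>1$, and hence $\Pi>1$. Thus a probe that multiplies $\tr S^p$ by at most $1-1/4608$ lowers $\Pi$ by at least $1/4608$. There are therefore at most $4608K(1+p\Lambda+pT)\le CpN$ such probes. Now (R2) gives the bound on $P$. By \eqref{poly} this bound is finite, so the epoch terminates.
\end{proof}

From now on, $\U$ consists of the following vectors, each assigned to the outer step in which it arises:
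the probe vectors $u$;
the vectors $\sqrt{2\Lambda}\,(x^t-x^{t-1})$ for the accepted steps;
and the vectors $2R(mK)^{-1/2}a_j^k/\|a_j^k\|$ for all nonzero rows $a_j^k$.
Then
\begin{equation}\label{family}
\|\U\|^2\le P\rho^2+2\Lambda U+4R^2 .
\end{equation}

\begin{lemma}\label{lem:queue}
At the end of a regular epoch, $\sum_{t=1}^Nv_j^t\le Q_j\le4\Lambda\sqrt{V_j}$ for every $j$.
\end{lemma}
\begin{proof}
The first inequality is clear from Step 5. Let $b_j$ be the final scale. Let $\bar v_j$ be the largest of the numbers $\hat g_j^k(x^t)_+$ with $1\le k\le K$ and $(k-1)T\le t\le kT$. Each update of the scale is either a probe, or a maximum with numbers not exceeding $\max\{\bar v_j,\ \max_k2R\|a_j^k\|/\sqrt{mK}\}$. By induction over the updates, $b_j^2\le\bar v_j^2+V_j$.

Fix $k$ and $t$ as above. Since $T\ge2\Lambda$, there is $t_0$ with $(k-1)T\le t_0\le t\le t_0+2\Lambda\le kT$. The sum of $v_j^i$ over the window $t_0<i\le t_0+2\Lambda$ is at most the value of the queue at the end of the window. By \eqref{QP}, this value is at most $\Lambda b_j$. So some $i$ in the window has $v_j^i\le b_j/2$. Moreover,
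\[
|\hat g_j^k(x^t)-v_j^i|\le\sum_{i'=t_0+1}^{t_0+2\Lambda}\big|\big(J_k(x^{i'}-x^{i'-1})\big)_j\big|\le\sqrt{V_j}.
\]
Hence $\bar v_j\le b_j/2+\sqrt{V_j}$, and therefore $b_j\le4\sqrt{V_j}$. Now use $Q_j\le\Lambda b_j$.
\end{proof}

\subsection{Global convergence rate}
Lemmas \ref{lem:haar} and \ref{lem:queue} bound the queues by the variation of the Jacobians. Lemmas \ref{lem:avg} and \ref{lem:energy} bound that variation by the queues. Under \eqref{budget}, the two estimates together give a contraction.

\begin{lemma}\label{lem:epoch}
Suppose that \eqref{budget} holds, $\gamma\ge\varepsilon$, $x^0\in\X$ and $\Err(x^0)\le\gamma$. If the epoch is regular, then $P\le CpN$ and
\[
\Err(x^+)\le\frac\gamma2,\qquad
g_j(x^+)-\frac34\varepsilon_j\le\frac14\Big(g_j(x^0)-\frac34\varepsilon_j\Big)\quad(j\in\mathcal I).
\]
\end{lemma}
\begin{proof}
\emph{The weighted queues.} Put $\chi:=1+\langle y^*,Q\rangle/(N\gamma)\ge1$. The shifts are nonnegative, so $\sum_tg_j^{k(t)}(x^t)\le Q_j$. For $C_0\ge4500$,
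\begin{equation}\label{small}
\frac{5\Lambda L}{K^2}\le\frac\gamma{900R^2}.
\end{equation}
Lemma \ref{lem:avg} for $f$ and for $\phi$, together with $G(x^0)\le2\gamma$, gives
\[
\frac43G(x^+)+\frac{\Sigma_\phi}{3\Lambda}\le\frac23\gamma+\frac\Xi N+(\chi-1)\gamma+\frac{\gamma Z}{900R^2}.
\]
We insert \eqref{energy} and use $G(x^+)\ge0$ to obtain
\begin{equation}\label{boot}
\frac{\Sigma_\phi}{3\Lambda}+\frac\Delta N+\frac{\gamma(U+Z)}{128R^2}\le\chi\gamma .
\end{equation}
By \eqref{QP} and \eqref{family}, it follows that $P\le CpN\chi$ and $\|\U\|^2\le C\Lambda R^2\chi$. Lemmas \ref{lem:queue} and \ref{lem:haar} now give
\[
(\chi-1)N\gamma\le8\Lambda\|\U\|\Big(\Gamma+2\sqrt{2L\gamma}+(2+\sqrt{2\Lambda})\sqrt{L\Sigma_\phi}\Big)
\le C\Lambda^{3/2}R\big(\Gamma+\Lambda\sqrt{L\gamma}\big)\chi .
\]
By \eqref{budget}, $\Lambda^{3/2}R\Gamma\le N\gamma/C_0$ and $\Lambda^{5/2}R\sqrt{L\gamma}\le N\gamma/\sqrt{C_0}$. So $\chi-1\le\chi/7$ when $C_0$ is large, that is, $\chi\le7/6$. We conclude that
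\begin{equation}\label{final}
\langle y^*,Q\rangle\le\frac{N\gamma}6,\qquad Z\le150R^2,\qquad P\le CpN,\qquad\|\U\|\le C_2\sqrt\Lambda\,R .
\end{equation}
Here $C_2$ is an absolute constant independent of $C_0$ and $C_1$. We fix $C_1:=16C_2$.

\emph{The merit function.} Lemma \ref{lem:avg} for $f$ and for $h$, with \eqref{small} and \eqref{energy}, gives
\[
\frac43\big(F(x^+)-F^*\big)\le\frac\gamma3+\frac\Xi N+\frac{\gamma Z}{900R^2}\le\frac7{12}\gamma .
\]
Next let $\psi$ be the sum of $y_j^*g_j$ over the indices with $g_j(x^+)>0$. Then $D_\psi\le D_\phi$ and $\psi(x^0)\le\gamma$. By \eqref{avg}, \eqref{small} and \eqref{final},
\[
\frac43\langle g(x^+)_+,y^*\rangle=\frac43\psi(x^+)\le\frac\gamma3+\frac\gamma6+\frac\gamma6 .
\]
These two inequalities prove $\Err(x^+)\le\gamma/2$.

\emph{The prescribed tolerances.} Let $j\in\mathcal I$ and $\bar a:=\avg_k\|a_j^k\|\ge[\bar J]_{e_j}$. By (R1), $\avg_ks_j^k\ge\beta\bar a/2-\varepsilon_j/2$. By the choice of $C_1$, we have $8\Lambda\|\U\|/N\le\beta/2$. Lemma \ref{lem:queue}, and Lemma \ref{lem:haar} for $(e_j,g_j,\ell_j)$, give
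\[
\frac1N\sum_tg_j^{k(t)}(x^t)\le\frac{Q_j}N-\avg_ks_j^k
\le\frac\beta2\sqrt{2\Lambda\ell_j\Sigma_{g_j}}+\frac{\varepsilon_j}2
\le\frac{\Sigma_{g_j}}{3\Lambda}+\Lambda^2\beta^2\ell_j+\frac{\varepsilon_j}2 .
\]
The term $\bar a$, which is not controlled by $\nabla g_j(x^*)$, has cancelled against the shifts. When we insert this bound in \eqref{avg}, the term $\Sigma_{g_j}$ cancels as well. Since $\Lambda^2\beta^2\le C_1^2\Lambda R^2/K^2$, we get
\[
\frac43g_j(x^+)\le\frac13g_j(x^0)+\frac{\varepsilon_j}2+(C_1^2+750)\frac{\Lambda\ell_jR^2}{K^2}\le\frac13g_j(x^0)+\frac34\varepsilon_j
\]
for $C_0\ge4(C_1^2+750)$. This is the last claim.
\end{proof}

\begin{thm}[Global complexity from the constants at the saddle point]\label{thm1}
Let Assumptions \ref{ass1}--\ref{ass3} and \eqref{budget} hold. With probability at least $1-\delta$, PDAmc returns a point $\hat x$ with
\[
|F(\hat x)-F^*|\le\varepsilon,\qquad\sum_{j=1}^my_j^*g_j(\hat x)_+\le\varepsilon,\qquad g_j(\hat x)\le\varepsilon_j\quad(j\in\mathcal I),
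\]
after $\mathcal O(K\log N)$ linearizations and $\mathcal O(p^2N\log N)$ products and proximal steps. In particular, for suitable $K$ and $T$ it uses
\[
\tO\big(1+\sqrt{\mathcal A}\big)\ \text{linearizations}\qquad\text{and}\qquad
\tO\big(1+\sqrt{\mathcal A}+\mathcal B\big)\ \text{products}.
\]
If $\mathcal I=\emptyset$, then $\mathcal A=LR^2/\varepsilon$ and $\mathcal B=\Gamma R/\varepsilon$.
\end{thm}
\begin{proof}
Comparing $x_{\rm in}$ with $x^*$ in \eqref{start} gives $F(x_{\rm in})-F^*\le(\varepsilon+LR^2)/2$. Together with \eqref{crude} and \eqref{budget}, this shows that $\Err(x_{\rm in})\le N^2\varepsilon$. Similarly, for $j\in\mathcal I$,
\[
g_j(x_{\rm in})\le2R\|\nabla g_j(x^*)\|+2\ell_jR^2\le N^2\varepsilon_j .
\]
There are $\lceil2\log_2N\rceil\le N$ epochs. By \eqref{regular}, all of them are regular with probability at least $1-\delta$. In that case Lemma \ref{lem:epoch} applies to each epoch in turn. It yields $\Err(\hat x)\le\varepsilon$ and $g_j(\hat x)\le\frac34\varepsilon_j+N^{-4}N^2\varepsilon_j\le\varepsilon_j$. The bound on $|F(\hat x)-F^*|$ follows from \eqref{merit}.

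An epoch uses $K$ linearizations, $N+P$ proximal steps and $\mathcal O(N+pP)$ products, and $P\le CpN$. Finally, $\Lambda$ depends only logarithmically on $N$, so \eqref{budget} has a solution with $K=\tO(1+\sqrt{\mathcal A})$ and $N=\tO(1+\sqrt{\mathcal A}+\mathcal B)$.
\end{proof}

\begin{remark}\label{rem:standard}
Suppose that $\nabla h$ is $L_h$-Lipschitz and $J$ is $\ell$-Lipschitz on $B(x_c,3R)$, and take $\varepsilon_j=\varepsilon$ for all $j$. Then Theorem \ref{thm1} gives $|F(\hat x)-F^*|\le\varepsilon$ and $\max_jg_j(\hat x)\le\varepsilon$ with
\[
\tO\bigg(1+\sqrt{\frac{(L_h+\ell(1+\|y^*\|))R^2}\varepsilon}+\frac{(1+\|y^*\|)\,\|J(x^*)\|\,R}\varepsilon\bigg)
\]
products. The term of order $1/\varepsilon$ is that of the problem with the constraints linearized at $x^*$. The whole nonlinearity is paid for at the accelerated order $1/\sqrt\varepsilon$.
\end{remark}

\begin{remark}\label{rem:euclid}
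The bound \eqref{old} measures infeasibility in the Euclidean norm. PDAmc also has a guarantee of that form. In the setting of Remark \ref{rem:standard}, suppose that $\|J\|\le M$ on $\X$. Then Lemma \ref{lem:queue} gives $\|Q\|\le4\Lambda M\|\U\|$. Applying \eqref{avg} to $\psi=\langle g,y\rangle$ with $y=g(x^+)_+/\|g(x^+)_+\|$, and using \eqref{final}, we obtain
\[
\|g(x^+)_+\|\le\tfrac14\|g(x^0)_+\|+C\Lambda^{3/2}MR/N+C\Lambda\ell R^2/K^2 .
\]
Since $\|g(x_{\rm in})_+\|\le2MR$, it follows that $\|g(\hat x)_+\|\le C\Lambda^{3/2}MR/N+C\Lambda\ell R^2/K^2$.
\end{remark}

\section{Accelerated convergence rate and optimality}\label{sec4}
\subsection{Quadratic growth}
The merit function $\Err$ does not see constraints with zero multiplier. Under the next assumption it nevertheless controls the distance to the solution.
\begin{assumption}\label{ass4}
There is $\mu>0$ such that $G(x)\ge\frac\mu2\|x-x^*\|^2$ for all $x\in\dom f\cap B(x_c,3R)$.
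\end{assumption}
This holds if $\mathcal L(\cdot,y^*)$ is $\mu$-strongly convex. The curvature may come from the objective or from the active constraints.

\begin{thm}\label{thm2}
Let Assumptions \ref{ass1}, \ref{ass2}\textup{(a)}, \ref{ass3} and \ref{ass4} hold, and let $0<\varepsilon\le R/2$. With probability at least $1-\delta$, a restarted PDAmc finds $\hat x$ with $\|\hat x-x^*\|\le\varepsilon$ using
\[
\tO\Big(\big(1+\sqrt{L/\mu}\big)\log\frac R\varepsilon\Big)\ \text{linearizations}
\quad\text{and}\quad
\tO\Big(\big(1+\sqrt{L/\mu}\big)\log\frac R\varepsilon+\frac\Gamma{\mu\varepsilon}\Big)\ \text{products}.
\]
\end{thm}
\begin{proof}
Let $q=\lceil\log_2(R/\varepsilon)\rceil$, $R_i=2^{-i}R$ and $\hat x_0=x_c$. For $i=0,\dots,q-1$, run PDAmc with center $\hat x_i$, radius $R_i$, accuracy $\mu R_i^2/16$, failure probability $\delta/q$ and $\mathcal I=\emptyset$. Call the output $\hat x_{i+1}$.

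Since $\|\hat x_{i+1}-\hat x_i\|\le R_i$, the balls $B(\hat x_i,3R_i)$ are nested. Hence the same $L$ and $\mu$ are valid in every run. If $\|\hat x_i-x^*\|\le R_i$ and the run succeeds, then \eqref{merit} gives $\frac\mu2\|\hat x_{i+1}-x^*\|^2\le\mu R_i^2/8$, so $\|\hat x_{i+1}-x^*\|\le R_{i+1}$. In run $i$ we have $\mathcal A=16L/\mu$ and $\mathcal B=16\Gamma/(\mu R_i)$. Summing the costs in Theorem \ref{thm1} completes the proof.
\end{proof}

\subsection{Optimality}\label{sec42}
The square-root dependence on $L$ is necessary already without constraints, also for randomized methods \cite{WS,DEM}. For the dependence on $\Gamma$ we use the following result of Derezi\'nski, Epperly and Meyer. It is \cite[Theorem 2.8]{DEM} with both free parameters equal to $1/2$.

\begin{lemma}[\cite{DEM}]\label{lem:dem}
Let $\kappa$ be sufficiently large and $n=\lceil\kappa^{14}\rceil$. Suppose that a randomized algorithm returns $x$ with $\|Ax-c\|\le\|c\|/n$ with probability at least $5/6$, for every $c\in\R^n$ and every symmetric $A\in\R^{n\times n}$ of condition number at most $\kappa$. Then it needs at least $\frac18\kappa\log n$ products with $A$.
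\end{lemma}

\begin{prop}\label{prop1}
Let $\kappa$ and $n$ be as in Lemma \ref{lem:dem}. Consider the instances of \eqref{prob} with $f=0$, $h=\frac12\|\cdot\|^2$, $2n$ affine constraints, $\|x^*\|\le1$ and $\Gamma\le\kappa$. Suppose that a randomized algorithm uses at most $N'$ linearizations and products, and that on each instance it finds $x$ with $\|x-x^*\|\le1/6$ with probability at least $2/3$. Then $N'\ge\kappa/(C\log\log\kappa)$. The same holds for the target $\Err(x)\le1/144$.
\end{prop}
\begin{proof}
On these instances $G(x)=\frac12\|x-x^*\|^2\le2\Err(x)$, so the second target implies the first. Repeat the algorithm $q$ times, and select an output that is within distance $1/3$ of more than half of the outputs. By Hoeffding's inequality, with probability at least $1-e^{-q/18}$ such an output exists and is within distance $1/2$ of $x^*$.

Let $A$ and $c\ne0$ be as in Lemma \ref{lem:dem}, and suppose that $\|x_i-A^{-1}c\|\le R_i$. Write the equations $Ax=(c-Ax_i)/R_i$ as $2n$ inequalities. The resulting instance has $\|x^*\|\le1$. The positive and negative parts of $-A^{-1}x^*$ form a multiplier, so $\Gamma\le\|A\|\|A^{-1}x^*\|\le\kappa$. Each oracle call costs one product with $A$. If $x$ is the selected output, then $x_{i+1}=x_i+R_ix$ is within distance $R_{i+1}=R_i/2$ of $A^{-1}c$.

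Start from $x_0=0$ and $R_0=\kappa\|c\|/\|Ae_1\|$. Then $\|A^{-1}c\|\le R_0$ and $\|A\|R_0\le\kappa^2\|c\|$. After $\lceil\log_2(\kappa^2n)\rceil\le C\log n$ rounds, the residual is at most $\|c\|/n$. With $q=\lceil C\log\log\kappa\rceil$, all rounds succeed with probability at least $5/6$. Lemma \ref{lem:dem} gives $C(qN'+1)\log n\ge\kappa\log n$, and the claim follows.
\end{proof}
These instances have $L=\mu=R=1$. The ratios $\Gamma R/\varepsilon$ in Theorem \ref{thm1} and $\Gamma/(\mu\varepsilon)$ in Theorem \ref{thm2} are invariant under rescaling of $x$ and $F$. So neither term can be improved by more than logarithmic factors.

\section{Application to QCQP}\label{sec5}
Let $f$ be the indicator function of a closed convex set. Let $h$ and $g_j$ be convex quadratic functions with Hessians $A_0$ and $A_j$, and put $A_*:=A_0+\sum_jy_j^*A_j$. The function $\phi$ has the constant Hessian $A_*$. By \eqref{merit}, we may take $L=\lambda_{\max}(A_*)$ and $\mu=\lambda_{\min}(A_*)$ on every ball. Theorem \ref{thm2} and \eqref{Gamma} give the following result.

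\begin{cor}\label{cor1}
Let Assumptions \ref{ass1} and \ref{ass3} hold for this QCQP, let $A_*$ be positive definite, and let $0<\varepsilon\le R/2$. Let $J_+$ consist of the rows of $J(x^*)$ with $y_j^*>0$. With probability at least $1-\delta$, a point within distance $\varepsilon$ of $x^*$ is found with
\[
\tO\bigg(\sqrt{\frac{\lambda_{\max}(A_*)}{\lambda_{\min}(A_*)}}\,\log\frac R\varepsilon+\frac{\|J_+\|\,\|y^*\|}{\lambda_{\min}(A_*)\,\varepsilon}\bigg)
\]
linearizations and products.
\end{cor}

Neither strict complementarity nor linear independence of the active gradients is needed, and the starting point enters only logarithmically. In the notation of \cite[Section 5.1]{LLC}, we have $\lambda_{\max}(A_*)\le L_h+L_{xx}^*$ and $\|J_+\|\le\widehat M$. For the instance reported there, $L_h+L_{xx}^*\approx214$ and $\widehat M\approx40$, whereas the explicit uniform bound for the Jacobian given there evaluates to about $10^5$. For quadratic $g$ one also has $J(x)u=\frac12(g(x+u)-g(x-u))$. So PDAmc can then be run with values of $g$, gradients of $h$ and products $J(x)^\top y$, which is the information used by PDAce.

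\section{Conclusion and discussion}\label{sec6}
Up to logarithmic factors, the cost of a convex program is bounded by the worst-case cost of two simpler problems: minimizing the Lagrangian at the optimal multiplier, and handling the active constraints linearized at the solution. One algorithm attains this bound without knowing the multiplier, the solution or the active set.

The result has limits. It concerns a new algorithm, and it does not certify the empirical stepsizes of PDAce. The algorithm is randomized, its constants are large, and we have not tested it numerically. We have treated the dual domain $\R^m_+$ and not the general dual term of \cite{LLC}. Finally, the bounds in terms of $J(x^*)$ cover the weighted violation, the individual constraints and the distance to the solution. For the Euclidean norm of the violation, we do not know whether $M$ in Remark \ref{rem:euclid} can be replaced by $\|J(x^*)\|$ without losing a power of $m$.

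\appendix
\section{Proof of Lemma \ref{lem:probe}}\label{app}
\begin{proof}
A probe is made only when $\|S\|>1$, so $\Theta:=\tr S^p>1$. Write $S=\sum_jd_jd_j^\top$ with $d_j=\sqrt{6\tau\sigma_j}\,a_j^k$, and omit the indices with $d_j=0$. Put
\[
\theta_j:=\mathbb E\langle d_j,\hat u\rangle^2=\langle S^{p-1}d_j,d_j\rangle>0,\qquad\text{so that}\quad\sum_j\theta_j=\Theta .
\]
The variable $\langle S\hat u,\hat u\rangle=\langle S^p\zeta,\zeta\rangle$ has mean $\Theta$ and second moment at most $3\Theta^2$. By H\"older's inequality and $p\ge\log n$,
\[
\mathbb E\|\hat u\|^2=\tr S^{p-1}\le n^{1/p}\Theta^{1-1/p}\le e\Theta .
\]
Also $\mathbb E\langle d_j,\hat u\rangle^4=3\theta_j^2$. By the Paley--Zygmund and Markov inequalities, the three events
\begin{equation}\label{events}
\langle S\hat u,\hat u\rangle\ge\frac\Theta2,\qquad\|\hat u\|^2\le48e\Theta,\qquad\sum_j\frac{\langle d_j,\hat u\rangle^4}{\theta_j}\le144\Theta
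\end{equation}
occur together with probability at least $\frac1{12}-\frac2{48}=\frac1{24}$. We show that the probe is then successful.

Let $\xi_j:=(J_ku)_j^2/b_j^2$, so that the probe multiplies $b_j^2$ by $1+\xi_j$. Since $\rho^2/\tau=31250\,m\eta$,
\begin{equation}\label{mass}
\sum_j\eta w_j\xi_j=\frac{\langle Su,u\rangle}{6\tau}\ge\frac{\rho^2}{576e\tau}\ge19m\eta .
\end{equation}

\textbf{Case 1.} The indices with $\xi_j\le1$ carry at least half of the sum in \eqref{mass}. Those among them with $w_j<e$ carry at most $em\eta$, so those with $w_j\ge e$ carry at least $6m\eta$. For such an index, the new value of $w_j$ is
\[
w_j^{(1+\xi_j)^{-1/2}}\le w_j\exp\big((1+\xi_j)^{-1/2}-1\big)\le w_j(1-\xi_j/4).
\]
The last inequality holds at $\xi_j=0$ and $\xi_j=1$, and hence on $[0,1]$ by convexity. No other $w_j$ increases. So $\Psi$ decreases by at least $m\eta$.

\textbf{Case 2.} The set $\mathcal J=\{j:\xi_j>1\}$ carries at least half of the sum. The terms of the sum are proportional to $\langle d_j,\hat u\rangle^2$. By \eqref{events} and the Cauchy--Schwarz inequality,
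\[
\frac\Theta4\le\sum_{j\in\mathcal J}\langle d_j,\hat u\rangle^2\le\Big(144\,\Theta\sum_{j\in\mathcal J}\theta_j\Big)^{1/2},
\qquad\text{so}\qquad\sum_{j\in\mathcal J}\theta_j\ge\frac\Theta{2304}.
\]
The probe at least halves $\sigma_j$ for $j\in\mathcal J$. Thus the new matrix $S'$ satisfies $0\preceq S'\preceq S-\frac12\sum_{j\in\mathcal J}d_jd_j^\top$. If $q$ is a unit eigenvector of $S'$ with eigenvalue $s$, Jensen's inequality gives $\langle S^{p-1}q,q\rangle\ge\langle Sq,q\rangle^{p-1}\ge s^{p-1}$. Multiplying by $s$ and summing over an orthonormal eigenbasis, we obtain
\[
\tr(S')^p\le\tr(S^{p-1}S')\le\Theta-\frac12\sum_{j\in\mathcal J}\theta_j\le\Big(1-\frac1{4608}\Big)\Theta .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{LLC} J. Li, Z. Liu, X. Chang, A new primal-dual algorithm with convex combination and extrapolation for convex-concave saddle point problems with nonlinear coupling term, arXiv:2606.14220, 2026.
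\bibitem{HA} E. Y. Hamedani, N. S. Aybat, A primal-dual algorithm with line search for general convex-concave saddle point problems, SIAM J. Optim. 31 (2021).
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, J. Math. Imaging Vision 40 (2011).
\bibitem{Mal} Y. Malitsky, Golden ratio algorithms for variational inequalities, Math. Program. 184 (2020).
\bibitem{CY} X. Chang, J. Yang, A golden ratio primal-dual algorithm for structured convex optimization, J. Sci. Comput. 87 (2021).
\bibitem{ZL} Z. Zhang, G. Lan, Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization, arXiv:2210.05807.
\bibitem{ZG} A. Zoll, B. Grimmer, A universally optimal primal-dual method for minimizing heterogeneous compositions, arXiv:2503.07566.
\bibitem{OX} Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, Math. Program. 185 (2021).
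\bibitem{Pod} I. Podlipnova, I. Dorofeev, Y. Dorn, N. T. Nguyen, I. Fomin, A. Gasnikov, Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.
\bibitem{Diaz} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, J. Yang, Active set identification and rapid convergence for degenerate primal-dual problems, arXiv:2602.10436.
\bibitem{JLMSST} A. Jambulapati, J. Li, C. Musco, K. Shiragur, A. Sidford, K. Tian, Structured semidefinite programming for recovering structured preconditioners, arXiv:2310.18265.
\bibitem{Lan} G. Lan, Gradient sliding for composite optimization, Math. Program. 159 (2016).
\bibitem{TB} P. Tseng, D. P. Bertsekas, On the convergence of the exponential multiplier method for convex programming, Math. Program. 60 (1993).
\bibitem{YN} H. Yu, M. J. Neely, A simple parallel algorithm with an $O(1/t)$ convergence rate for general convex programs, SIAM J. Optim. 27 (2017).
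\bibitem{RS} A. Rakhlin, K. Sridharan, Optimization, learning, and games with predictable sequences, NeurIPS, 2013.
\bibitem{MK} Z. Mhammedi, W. M. Koolen, Lipschitz and comparator-norm adaptivity in online learning, COLT, 2020.
\bibitem{DHL} Y. Dong, S. B. Hopkins, J. Li, Quantum entropy scoring for fast robust mean estimation and improved outlier detection, NeurIPS, 2019.
\bibitem{JLT} A. Jambulapati, J. Li, K. Tian, Robust sub-Gaussian principal component analysis and width-independent Schatten packing, NeurIPS, 2020.
\bibitem{Pis} G. Pisier, Grothendieck's theorem, past and present, Bull. Amer. Math. Soc. 49 (2012).
\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).
\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS, 2016.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
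\end{thebibliography}
\end{document}
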